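\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,a4wide}

\def\R{\mathbb R}
\def\B{\mathbb B}
\def\J{\mathbb J}
\def\Sp{\operatorname{Sp}}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}
\def\Id{\mathrm{Id}}
\def\spm{\mathfrak{sp}(m)}
\def\som{\mathfrak{so}(m)}
\def\conf{\mathrm{conf}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal Franks' lemma for geodesic flows]{The optimal size of the perturbation in Franks' lemma for geodesic flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to multiplicative constants, the set of linearized Poincar\'e maps obtained along a minimizing geodesic arc of unit length by $C^k$-small perturbations of the metric ($k\ge2$) that keep the arc geodesic and are supported in a prescribed open set. The metric is any metric of class $C^k$. The constants depend on it only through $C^k$ and ellipticity bounds, and on the open set only through its thickness along the arc. In particular, the linear Franks lemma holds on such arcs with no assumption on the curvature. For perturbations of $C^2$ size $r$ in a tube of radius $\rho$, the largest ball that is filled has radius of order $r(\kappa+\rho+r)$, where $\kappa$ vanishes exactly when some nonzero skew-symmetric matrix commutes with the curvature matrix all along the arc.
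\end{abstract}

\maketitle

\section{Introduction}

Franks' lemma \cite[Lemma 1.1]{franks} says that small changes of the derivative of a diffeomorphism at finitely many points can be produced by a $C^1$-small change of the diffeomorphism. For geodesic flows, only the metric may be changed. An analogue was found on surfaces by Contreras and Paternain \cite[Theorem 4.1]{cp}. Contreras \cite[Theorem 7.1]{contreras} extended it to all dimensions, assuming that the curvature matrix has simple spectrum somewhere on each geodesic segment of a fixed length. Shorter proofs are due to Visscher \cite{visscher} and Lazrag \cite{lazrag}. The main theorem of \cite{lazrag} is a linear estimate: under Contreras' assumption, perturbations of $C^k$ size $r$ move the linearized Poincar\'e map over a ball of radius proportional to $r$. Lazrag, Rifford and Ruggiero \cite[Theorem 1.1]{lrr} removed the assumption at the price of a weaker estimate: for a smooth metric, conformal perturbations of $C^2$ size $r$ in an arbitrarily thin tube fill a ball of radius proportional to $r^2$. All these results are lower bounds. We prove matching lower and upper bounds, for each metric, each support and each direction in the symplectic group.\\

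Let $M$ be a closed manifold of dimension $n=m+1\ge2$. The $C^k$ norms of tensors are taken with respect to a fixed smooth metric $g_*$. For an integer $k\ge2$, let $\mathcal R^k_\Lambda$ be the set of $C^k$ metrics with $\|g\|_{C^k}\le\Lambda$ and $g\ge\Lambda^{-1}g_*$. An \emph{arc} of $g$ is a minimizing unit speed geodesic $\gamma:[0,1]\to M$. If $g$ is scaled so that its injectivity radius is at least $1$, as in \cite{visscher}, every geodesic segment of length $1$ is an arc. Some restriction of this kind is needed (see Remark \ref{rem:double}).

We write $\mathcal S(m)$ and $\som$ for the symmetric and skew-symmetric $m\times m$ matrices, $\Sp(m)\subset M_{2m}(\R)$ for the group preserving $\J=\left(\begin{smallmatrix}0&\Id\\-\Id&0\end{smallmatrix}\right)$, and $\spm$ for its Lie algebra. Matrices carry the Frobenius norm, and $\B$ is the closed unit ball of $\spm$. Fix a parallel orthonormal frame $e_0=\dot\gamma,e_1,\dots,e_m$ along $\gamma$, and let $K(t)\in\mathcal S(m)$ be the curvature matrix in the frame $e_1,\dots,e_m$. The \emph{linearized Poincar\'e map} is $P_g=P_g(\gamma)=S(1)$, where
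\begin{equation}\label{eq:S}
\dot S=A(t)S,\qquad S(0)=\Id,\qquad A(t)=\begin{pmatrix}0&\Id\\-K(t)&0\end{pmatrix}.
\end{equation}

Let $U$ be an open set that meets $\gamma$ and contains neither endpoint. A $C^k$ metric $\tilde g$ is \emph{admissible} if $\tilde g-g$ has support in $U$ and $\gamma$ is a geodesic of $\tilde g$. We express $P_{\tilde g}$ in the same frames at $\gamma(0)$ and $\gamma(1)$ as $P_g$, and put
\begin{align*}
\mathcal A(r)&=\bigl\{P_g^{-1}P_{\tilde g}\ \big|\ \tilde g\text{ admissible},\ \|\tilde g-g\|_{C^k}\le r\bigr\},\\
R(r)&=\sup\bigl\{\delta\ge0\ \big|\ B(P_g,\delta)\cap\Sp(m)\subset P_g\,\mathcal A(r)\bigr\}.
\end{align*}
Allowing only metrics $\tilde g$ conformal to $g$ defines $\mathcal A^{\conf}(r)$ and $R^{\conf}(r)$. The set $U$ enters through
$$
d(t)=\dist_g\bigl(\gamma(t),M\setminus U\bigr),\qquad \ell_j=\int_0^1d(t)^j\,dt,
$$
where $d^0$ means the indicator function of $\{d>0\}$. We call $U$ \emph{$\theta$-thick} if $\ell_{k-2}\ge\theta(\max d)^{k-2}$. Every $U$ is $\theta$-thick for some $\theta>0$. For $k=2$ the condition just says that $\gamma$ spends time at least $\theta$ in $U$. The curvature enters through the symmetric convex compact set
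$$
\mathcal E=\left\{\int_0^1S(t)^{-1}\begin{pmatrix}0&0\\u(t)&0\end{pmatrix}S(t)\,dt\ \Big|\ u\in L^\infty\bigl([0,1];\mathcal S(m)\bigr),\ |u|\le d^{k-2}\right\}
$$
and its inradius $\kappa=\max\{\delta\ge0\mid\delta\B\subset\mathcal E\}$. We write $\kappa_\gamma$ for the inradius obtained when the constraint is $|u|\le1$. It depends only on $K$. The sign $\asymp$ means that each side is at most a constant times the other.

\begin{theorem}\label{main}
Let $k\ge2$ and $\Lambda,\theta>0$. There are $\bar r,c,C>0$ such that the following holds for every $g\in\mathcal R^k_\Lambda$, every arc $\gamma$ of $g$, every $\theta$-thick open set $U$ and every $r\in(0,\bar r]$.
\begin{enumerate}[\rm(i)]
\item With $\mathcal B_r=r\mathcal E+(r\ell_{k-1}+r^2\ell_{k-2}^2)\B$,
$$
\exp(c\,\mathcal B_r)\subset\mathcal A(r)\subset\exp(C\mathcal B_r),\qquad R(r)\asymp r\kappa+r\ell_{k-1}+r^2\ell_{k-2}^2.
$$
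\item If $k=2$, then with $\mathcal B^{\conf}_r=r\mathcal E+r^2\B$,
$$
\exp(c\,\mathcal B^{\conf}_r)\subset\mathcal A^{\conf}(r)\subset\exp(C\mathcal B^{\conf}_r),\qquad R^{\conf}(r)\asymp r(\kappa+r).
$$
\end{enumerate}
All constants depend only on $(M,g_*)$, $k$, $\Lambda$ and $\theta$.
\end{theorem}

The dependence of the constants on $\theta$ is not determined here. The first consequence is the linear estimate of \cite[Theorem 1.1]{lazrag} without Contreras' assumption.

\begin{corollary}\label{cor:linear}
Let $g$ be any metric of class $C^k$, $2\le k\le\infty$. There are $\bar\delta>0$ and constants $C_j$ with the following property. For every arc $\gamma$ and every $P\in\Sp(m)$ with $|P-P_g(\gamma)|<\bar\delta$, there is a $C^k$ metric $\tilde g$, equal to $g$ near the endpoints of $\gamma$ and having $\gamma$ as a geodesic, such that
$$
P_{\tilde g}(\gamma)=P,\qquad\|\tilde g-g\|_{C^j}\le C_j\,|P-P_g(\gamma)|\quad\text{for every integer } j\le k.
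$$
\end{corollary}

The second gives the exact effect of confining the perturbation to a tube.

\begin{corollary}\label{cor:tube}
Let $g\in\mathcal R^k_\Lambda$, let $\gamma$ be an arc, and let $U$ be the open $\rho$-neighborhood of $\gamma$ with the two endpoints removed, $0<\rho\le1/4$. For $0<r\le\bar r$,
$$
R(r)\asymp r\rho^{k-2}\bigl(\kappa_\gamma+\rho+r\rho^{k-2}\bigr),\qquad\text{and, if }k=2,\quad R^{\conf}(r)\asymp r(\kappa_\gamma+r).
$$
Here $\bar r$ and the constants depend only on $(M,g_*)$, $k$ and $\Lambda$.
\end{corollary}

For $k=2$ the radius is thus $r\kappa_\gamma+r\rho+r^2$ up to constants. The first term accounts for the estimate of \cite{contreras,lazrag,visscher}, and the third for that of \cite{lrr}. The second comes from perturbations that twist the normal frame. The upper bound shows that nothing else contributes. The number $\kappa_\gamma$ can be read from the curvature.

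\begin{proposition}\label{prop:kappa}
We have $\kappa_\gamma=0$ if and only if some nonzero $\Omega\in\som$ commutes with $K(t)$ for all $t\in[0,1]$. If $m\ge2$ and $K$ is Lipschitz with $|K|+|\dot K|\le\Lambda'$, then
$$
\kappa_\gamma\asymp\inf\bigl\{\|G\|_{L^1}\ \big|\ G:[0,1]\to\mathcal S(m),\ G'''=[K,\Omega],\ \Omega\in\som,\ |\Omega|=1\bigr\},
$$
with constants depending only on $m$ and $\Lambda'$. For constant $K$ with eigenvalues $\lambda_1,\dots,\lambda_m$, this gives $\kappa_\gamma\asymp\min_{i\ne j}|\lambda_i-\lambda_j|$.
\end{proposition}

So, on a given arc, the absence of such an $\Omega$ is necessary and sufficient for a linear $C^2$ estimate by conformal perturbations. It is also necessary and sufficient for a linear $C^2$ estimate that is uniform in $\rho$. When $\Omega$ exists, for instance in constant curvature with $n\ge3$, the exponent of \cite{lrr} is optimal. Contreras' condition on an arc is equivalent to $\kappa_\gamma>0$ for $n=3$, and is strictly stronger for $n\ge4$ (see Remark \ref{rem:contreras}).

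Applications require one to treat many segments at once while avoiding other geodesics, as in \cite[Corollary 3]{visscher} and \cite[Proposition 1.2]{lazrag}. The next statement does this with the optimal conformal radius, for metrics that are only $C^2$.

\begin{proposition}\label{prop:many}
There are $\bar r,c>0$, depending only on $(M,g_*)$ and $\Lambda$, with the following property. Let $g\in\mathcal R^2_\Lambda$, and let $\gamma_1,\dots,\gamma_q$ be arcs, any two of which have finitely many common points. Let $U$ be an open set containing $\gamma_i(t)$ for every $i$ and almost every $t$. If $0<r\le\bar r$ and $P_i\in\Sp(m)$ satisfy $|P_i-P_g(\gamma_i)|\le cr(\kappa_{\gamma_i}+r)$, there is a metric $\tilde g$ conformal to $g$ such that $\|\tilde g-g\|_{C^2}\le r$, the support of $\tilde g-g$ lies in $U$ and misses all endpoints, each $\gamma_i$ is a geodesic of $\tilde g$, and $P_{\tilde g}(\gamma_i)=P_i$ for all $i$.
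\end{proposition}

Viewing the problem as a control system on $\Sp(m)$ is an idea of Rifford and Ruggiero \cite{rr}, followed in \cite{lazrag,lrr} and, for non-convex Hamiltonians, in \cite{ab}. The role of the commutator $[K,\Omega]$ goes back to \cite{contreras}. That the missing directions are reached at second order is the discovery of \cite{lrr}, which relies on the index method of \cite{as}. Our dimension count in Section \ref{sec:control} is an elementary form of that method. We need it in a version that uses no derivative of $K$, works on an arbitrary set of times, and can be added to first order displacements much larger than $r^2$.\\

Section \ref{sec:control} contains this controllability result. Theorem \ref{main} is proved in Section \ref{sec:main}, the two corollaries in Section \ref{sec:cor}, and the two propositions in Section \ref{sec:prop}.

\section{Preliminaries in geometric control theory}\label{sec:control}

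In this section $K:[0,1]\to\mathcal S(m)$ is any continuous map with $|K|\le\Lambda_0$, and $A$ and $S$ are given by \eqref{eq:S}.

\subsection{The End-Point mapping}

A \emph{control} is an integrable map $w=(u,v):[0,1]\to\mathcal S(m)\times\som$, with norm $\|w\|=\int_0^1(|u|+|v|)\,dt$. Let $X_w$ be the solution of
\begin{equation}\label{eq:system}
\dot X=\bigl(A(t)+B(w(t))\bigr)X,\qquad X(0)=\Id,\qquad B(u,v)=\begin{pmatrix}v&0\\u&v\end{pmatrix}\in\spm.
\end{equation}
Then $Y=S^{-1}X_w$ solves $\dot Y=B_wY$, where $B_w(t)=S(t)^{-1}B(w(t))S(t)$. We read the End-Point mapping in the logarithmic chart:
$$
F(w)=\log\bigl(S(1)^{-1}X_w(1)\bigr)\in\spm.
$$
Expanding $Y(1)$ in iterated integrals shows that $F$ is analytic on a ball of $L^1$ centered at $0$. The radius of this ball and the bounds on the derivatives of $F$ depend only on $m$ and $\Lambda_0$. On this ball,
\begin{gather}
F(w)=Lw+F_2(w)+O(\|w\|^3),\label{eq:taylor}\\
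F(w+w')=F(w)+Lw'+O\bigl(\|w'\|(\|w\|+\|w'\|)\bigr),\label{eq:add}
\end{gather}
where
$$
Lw=\int_0^1B_w(t)\,dt,\qquad F_2(w)=\frac12\iint_{t'<t}[B_w(t),B_w(t')]\,dt'\,dt.
$$

For $Q\in\spm$ we write
$$
S(t)QS(t)^{-1}=\begin{pmatrix}\sigma_Q+\omega_Q&\alpha_Q\\\beta_Q&-\sigma_Q+\omega_Q\end{pmatrix}(t),
$$
with $\alpha_Q,\beta_Q,\sigma_Q$ symmetric and $\omega_Q$ skew-symmetric. Then
\begin{equation}\label{eq:dual}
\tr(Q\,Lw)=\int_0^1\bigl(\tr(\alpha_Qu)+2\tr(\omega_Qv)\bigr)\,dt.
\end{equation}
For a convex compact set $\mathcal C\subset\spm$, let $\mathcal C^\vee(Q)=\max_{Z\in\mathcal C}\tr(QZ)$ be its support function. Support functions add under sums of sets, and inclusions between such sets are equivalent to inequalities between support functions. Since $\spm$ is stable under transposition, $\B^\vee(Q)=|Q|$. By \eqref{eq:dual},
\begin{equation}\label{eq:kappa}
\mathcal E^\vee(Q)=\int_0^1d^{k-2}|\alpha_Q|\,dt,\qquad\kappa=\min_{|Q|=1}\mathcal E^\vee(Q),\qquad\kappa_\gamma=\min_{|Q|=1}\int_0^1|\alpha_Q|\,dt.
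\end{equation}

\subsection{A uniform second order controllability result}

Given a measurable function $f:[0,1]\to[0,1]$ and an integer $N$, let $\mathcal W=\mathcal W(f,N)$ be the set of controls $(fa,0)$, where $a:[0,1]\to\mathcal S(m)$ is constant on each interval $(iN^{-2},(i+1)N^{-2})$ and $|a|\le1$.

\begin{proposition}\label{prop:control}
Let $\theta_0>0$. There are a power of two $N$ and a number $c_0>0$, depending only on $m,\Lambda_0,\theta_0$, such that the following holds whenever $\int_0^1f\ge\theta_0$.
\begin{enumerate}[\rm(i)]
\item If $Q\in\spm$ and $|Q|=1$, then either $(L\mathcal W)^\vee(Q)\ge c_0$, or $|\alpha_Q(t)|+|\omega_Q(t)|\ge c_0$ for all $t\in[0,1]$.
\item Let $0<s\le1$, and let $\mathcal U$ be a convex set of controls with $s\mathcal W\subset\mathcal U\subset\{\|w\|\le2s\}$. Then every element of $c_0(L\mathcal U+s^2\B)$ equals $F(w)$ for some $w\in\mathcal U$.
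\end{enumerate}
\end{proposition}

\begin{proof}
Let $p=2\dim\mathcal S(m)\cdot\dim\spm+1$ and $\lambda=\theta_0/(24p)$. The number $N\ge12p/\theta_0$ will be fixed at the end of Step 2. Until then, constants depend only on $m,\Lambda_0,\theta_0$, and not on $N$.

\smallskip
\emph{Step 1: reduction to a flat model.} On one of the intervals $[i/N,(i+1)/N]$, say $[t_*,t_*+1/N]$, the mean of $f$ is at least $\theta_0$. Cut this interval into $N$ equal pieces. Since $f\le1$, the mean of $f$ is at least $\theta_0/2$ on at least $\theta_0N/2$ pieces. List these pieces in order and keep one out of every $\lfloor\theta_0N/(12p)\rfloor$. We obtain pieces $W_1,\dots,W_{6p}$ whose left endpoints $t_*+\tau_j/N$ satisfy
$$
\tau_j\in[0,1],\qquad\tau_{j+1}-\tau_j\ge\lambda.
$$
Put $f_j=f\mathbf 1_{W_j}/\int_{W_j}f$. To $a=(a_j)\in\mathcal S(m)^{6p}$ we associate the control
\begin{equation}\label{eq:wa}
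w_a=\Bigl(N\sum_jf_ja_j,\,0\Bigr)\in\frac{2N^3|a|}{\theta_0}\,\mathcal W.
\end{equation}
Let $D=\operatorname{diag}(N^{-1/2}\Id,N^{1/2}\Id)$ and $T=S(t_*)^{-1}D$. Both are symplectic. The matrix $\Sigma(\tau)=D^{-1}S(t_*+\tau/N)T$ satisfies
$$
\Sigma'=\begin{pmatrix}0&\Id\\-N^{-2}K&0\end{pmatrix}\Sigma,\quad\Sigma(0)=\Id,\qquad\text{so}\qquad\Sigma(\tau)=\begin{pmatrix}\Id&\tau\Id\\0&\Id\end{pmatrix}+O(N^{-2})
$$
on $[0,1]$. Since $D^{-1}B(u,0)D=N^{-1}B(u,0)$, we get for $t\in W_j$
$$
T^{-1}B_{w_a}(t)T=f_j(t)\bigl(\nu_j(a_j)+O(|a|/N)\bigr),\qquad\nu_j(G)=\begin{pmatrix}-\tau_jG&-\tau_j^2G\\G&\tau_jG\end{pmatrix}.
$$
Each $f_j$ has integral $1$, and $\nu_j(a_j)$ commutes with itself. Therefore
\begin{equation}\label{eq:model}
\begin{aligned}
T^{-1}(Lw_a)T&=L^0a+O(|a|/N),&L^0a&=\sum_j\nu_j(a_j),\\
T^{-1}F_2(w_a)T&=F_2^0(a)+O(|a|^2/N),\quad&F_2^0(a)&=\frac12\sum_{i>j}[\nu_i(a_i),\nu_j(a_j)].
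\end{aligned}
\end{equation}
Let $\pi:\spm\to\som$ take the skew-symmetric part of the upper left block. Put $\mathfrak p=\ker\pi$ and $\mathfrak k=\{\operatorname{diag}(v,v)\mid v\in\som\}$. The splitting $\spm=\mathfrak p\oplus\mathfrak k$ is stable under transposition, and orthogonal both for the Frobenius product and for the trace form. By the Vandermonde determinant at $\tau_1,\tau_2,\tau_3$, the map $L^0$ is onto $\mathfrak p$ and has a linear right inverse $L^+$ of bounded norm. Multiplying the blocks gives
\begin{equation}\label{eq:pi}
\pi F_2^0(a)=-\frac14\sum_{i>j}(\tau_i-\tau_j)^2[a_i,a_j].
\end{equation}

\smallskip
\emph{Step 2: controls in the kernel of $L$.} Call $\xi\in\R^{6p}$ \emph{balanced} if $\sum\xi_j=\sum\xi_j\tau_j=\sum\xi_j\tau_j^2=0$, and set
$$
\Theta(\xi,\zeta)=\sum_{i>j}(\tau_i-\tau_j)^2\xi_i\zeta_j.
$$
For balanced $\xi,\zeta$ we have $\Theta(\xi,\zeta)+\Theta(\zeta,\xi)=\sum_{i,j}(\tau_i-\tau_j)^2\xi_i\zeta_j=0$. Writing $\xi G$ for $(\xi_jG)_j$, we deduce from \eqref{eq:pi} that
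\begin{equation}\label{eq:area}
\pi F_2^0(\xi G+\zeta H)=-\tfrac12\Theta(\xi,\zeta)[G,H],\qquad G,H\in\mathcal S(m).
\end{equation}
Divide the indices into $p$ consecutive blocks of six. Let $\xi^l$ be the balanced vector supported on the first four indices of block $l$ and equal to $1$ at the fourth. Let $\zeta^l$ be the balanced vector supported on the last four indices of block $l$ and equal to $1$ at the third index of the block. These vectors are bounded in terms of $\lambda$. The sum $\Theta(\xi^l,\zeta^l)$ has a single nonzero term, which is at least $\lambda^2$. For $l<l'$, the sum $\Theta(\xi^l,\zeta^{l'})$ has no nonzero term. For $l>l'$ it equals $-\Theta(\zeta^{l'},\xi^l)$, which vanishes for the same reason.

For $y\in\R^p$ put $\xi=\sum y_l\xi^l$ and $\zeta=\sum y_l\zeta^l$. The requirement
$$
Lw_{\xi G}=Lw_{\zeta G}=0\qquad\text{for all }G\in\mathcal S(m)
$$
consists of $p-1$ linear equations in $y$. Fix a solution with $|y|=1$. Then $\Theta(\xi,\zeta)\ge\lambda^2$. Note that the requirement concerns the true operator $L$, and not its model $L^0$.

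Let $G=\operatorname{diag}(1,\dots,m)$. For $Z\in\B$, let $H(Z)$ be the symmetric matrix with zero diagonal such that $-\frac12\Theta(\xi,\zeta)[G,H(Z)]=\pi Z$. It exists because $[G,H]_{ij}=(i-j)H_{ij}$. Define
$$
a(Z)=\xi G+\zeta H(Z),\qquad a'(Z)=L^+\bigl(Z-F_2^0(a(Z))\bigr).
$$
The argument of $L^+$ lies in $\mathfrak p$ by \eqref{eq:area}. Both maps are continuous on $\B$ and bounded independently of $N$. By \eqref{eq:model}, we can now fix $N$ so large that for all $Z\in\B$
\begin{equation}\label{eq:key}
Lw_{a(Z)}=0,\qquad\bigl|T^{-1}\bigl(Lw_{a'(Z)}+F_2(w_{a(Z)})\bigr)T-Z\bigr|\le\tfrac14,
\end{equation}
and for all $Z\in\B\cap\mathfrak p$
\begin{equation}\label{eq:key2}
\bigl|T^{-1}(Lw_{L^+Z})T-Z\bigr|\le\tfrac14.
\end{equation}
From now on, $T$, $T^{-1}$ and the factor $N^3$ in \eqref{eq:wa} are bounded by constants.

\smallskip
\emph{Step 3: proof of \textup{(i)}.} Write $Q'=T^{-1}QT=Q_{\mathfrak p}+Q_{\mathfrak k}$, so that $|Q'|\asymp1$. Suppose first that $|Q_{\mathfrak p}|\ge|Q'|/2$. Applying \eqref{eq:key2} to $Z=Q_{\mathfrak p}^{\mathsf T}/|Q_{\mathfrak p}|$ gives $\tr(Q\,Lw_{L^+Z})\ge|Q'|/4$, and \eqref{eq:wa} yields the first alternative. Otherwise
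$$
\tr Q^2=\tr Q'^2\le|Q_{\mathfrak p}|^2-|Q_{\mathfrak k}|^2\le-\tfrac12|Q'|^2.
$$
On the other hand, invariance of the trace under conjugation by $S(t)$ gives, at every time $t$,
$$
\tr Q^2=2|\sigma_Q|^2-2|\omega_Q|^2+2\tr(\alpha_Q\beta_Q)\ge-C\bigl(|\alpha_Q|+|\omega_Q|\bigr).
$$
This is the second alternative.

\smallskip
\emph{Step 4: proof of \textup{(ii)}.} Let $\eta>0$ be a small constant and $\varepsilon=\eta s$. Fix $w\in\mathcal U$. For $Z\in\B$ put
$$
w(Z)=\varepsilon w_{a(Z)}+\varepsilon^2w_{a'(Z)}+\eta^2w,\qquad\Psi(Z)=\varepsilon^{-2}\,T^{-1}\bigl(F(w(Z))-\eta^2Lw\bigr)T.
$$
If $\eta$ is small, then $w(Z)$ lies in the domain of $F$, and it lies in $\mathcal U$ by \eqref{eq:wa} and convexity. The error in \eqref{eq:add} caused by adding $\eta^2w$ is $O(\eta^2s\cdot\eta s)=O(\eta\varepsilon^2)$. The error in \eqref{eq:taylor} is $O(\varepsilon^3)=O(\eta\varepsilon^2)$. So \eqref{eq:key} gives
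$$
|\Psi(Z)-Z|\le\tfrac14+C\eta\le\tfrac12
$$
for a suitable $\eta$. If $|Z_0|\le1/2$, the continuous map $Z\mapsto Z-\Psi(Z)+Z_0$ sends $\B$ into itself. By Brouwer's theorem, $\Psi(Z)=Z_0$ for some $Z$. Hence every element of $\eta^2L\mathcal U+\frac12\eta^2s^2\,T\B T^{-1}$ is attained. This set contains $c_0(L\mathcal U+s^2\B)$ if $c_0$ is small.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:main}

Constants now depend only on $(M,g_*)$, $k$, $\Lambda$ and $\theta$. The norm of $K$ is bounded by a constant $\Lambda_0$. The function $d$ is $1$-Lipschitz, and $d(t)\le\min(t,1-t)\le1/2$.

It suffices to prove the inclusions. Indeed, $Z\mapsto P_g\exp Z$ is a uniformly bi-Lipschitz chart of $\Sp(m)$ near $P_g$. By \eqref{eq:kappa}, the inradii of $\mathcal B_r$ and $\mathcal B_r^{\conf}$ are $r\kappa+r\ell_{k-1}+r^2\ell_{k-2}^2$ and $r\kappa+r^2$.

\subsection{The upper inclusions}

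Let $\tilde g=g+h$ be admissible with $\|h\|_{C^k}\le r$. The tensor $h$ and its derivatives of order at most $k$ vanish outside $U$. Integrating along a shortest path from $\gamma(t)$ to $M\setminus U$, we find that $|\nabla^jh(\gamma(t))|\le Cr\,d(t)^{k-j}$ for $j=0,1,2$. Here $\nabla$ is the connection of $g$.

The Jacobi fields of $\tilde g$ along $\gamma$ are the extremals of the second variation of the $\tilde g$-energy. Since $\gamma$ is critical, we may compute it with variations whose transversal curves have zero $g$-acceleration on $\gamma$. For a field $V=\sum_{i=0}^my_ie_i$, half the second variation is the integral of
\begin{equation}\label{eq:lagr}
\tfrac12\langle(\Id+h_0)\dot y,\dot y\rangle+\langle h_1y,\dot y\rangle-\tfrac12\langle(\hat K-h_2)y,y\rangle.
\end{equation}
Here $\hat K=0\oplus K$, the matrices $h_0$ and $h_2$ are symmetric, and
\begin{gather*}
\langle h_0\dot y,\dot y\rangle=h(V',V'),\qquad\langle h_1y,\dot y\rangle=(\nabla_Vh)(\dot\gamma,V'),\\
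\langle h_2y,y\rangle=\tfrac12(\nabla^2_{V,V}h)(\dot\gamma,\dot\gamma)+h\bigl(\mathrm{Rm}(V,\dot\gamma)V,\dot\gamma\bigr),
\end{gather*}
where $\mathrm{Rm}$ is the curvature tensor of $g$. In particular $|h_j|\le Cr\,d^{k-j}$. With the momentum $z=(\Id+h_0)\dot y+h_1y$, the Jacobi equation of $\tilde g$ becomes
$$
\dot y=(\Id+h_0)^{-1}(z-h_1y),\qquad\dot z=h_1^{\mathsf T}\dot y-(\hat K-h_2)y,
$$
and $z=\dot y$ near the endpoints. The matrix of this system is
\begin{equation}\label{eq:matrix}
\begin{pmatrix}0&\Id\\-\hat K&0\end{pmatrix}+\begin{pmatrix}0&0\\h_2&0\end{pmatrix}+O(r\,d^{k-1}).
\end{equation}
Let $\hat X$ be its fundamental solution, and let $\hat S$ be the one for $h=0$. Variation of constants gives
$$
\hat S(1)^{-1}\hat X(1)=\Id+\int_0^1\hat S^{-1}\begin{pmatrix}0&0\\h_2&0\end{pmatrix}\hat S\,dt+O(r\ell_{k-1}+r^2\ell_{k-2}^2).
$$
The matrices $\hat S(t)$ preserve the splitting into tangential and normal components. So does $\hat X(1)$, because $\tilde g=g$ near the endpoints. Let $u$ be the normal block of $h_2$. Taking normal blocks and then logarithms, we get
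$$
\log(P_g^{-1}P_{\tilde g})=L(u,0)+O(r\ell_{k-1}+r^2\ell_{k-2}^2),\qquad|u|\le Cr\,d^{k-2}.
$$
This is the upper inclusion in (i).

Suppose now that $h=\varphi g$. The geodesic $\gamma$ has unit speed for $\tilde g$, so $\varphi=0$ along $\gamma$. The geodesic equation then forces $d\varphi=0$ along $\gamma$. Hence $h_0=h_1=0$, the remainder in \eqref{eq:matrix} vanishes, and the term $r\ell_{k-1}$ disappears. This is the upper inclusion in (ii).

\subsection{From controls to metrics}

Fermi coordinates lose derivatives, so we use a substitute. Let $0<\delta\le\min(t_0,1-t_0)$ be small. Read $\gamma$ and the $e_i$ near $\gamma(t_0)$ in a chart of a fixed finite atlas, and put
\begin{equation}\label{eq:chart}
\Phi(t,x)=\gamma(t)+\sum_{i=1}^m\int_t^{t+x_i}e_i(\tau)\,d\tau,\qquad|t-t_0|+|x|<\delta.
\end{equation}
The equations of geodesics and of parallel transport bound $\gamma$ in $C^{k+1}$ and $e_i$ in $C^k$. So $\Phi$ is bounded in $C^{k+1}$. At $(t,0)$ its differential sends the standard basis to $e_0,\dots,e_m$. Thus, if $\delta$ is below a fixed constant, $\Phi$ is a diffeomorphism onto its image, $\Phi^{-1}$ has bounded derivatives up to order $k+1$, and $\Phi^*g$ is within $O(\delta)$ of the Euclidean metric.

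Let $N$ and $c_0$ be given by Proposition \ref{prop:control} for $\theta_0=\theta/4$. Let $\epsilon\le N^{-2}$ be a small constant, to be restricted twice below. Consider the maximal closed dyadic intervals $I\subset[0,1]$ such that $|I|\le\epsilon\min_Id$. They have disjoint interiors and cover $\{d>0\}$. The parent of such an interval violates the inequality and $d$ is $1$-Lipschitz, so
\begin{equation}\label{eq:whitney}
\epsilon\,d(t)/4\le|I|\le\epsilon\,d(t)\qquad\text{for }t\in I.
\end{equation}
Choose a finite subfamily $\mathcal I$ such that the set $E$ that it leaves uncovered satisfies $\int_Ed^{k-2}\le\ell_{k-1}/2$. Put $\mu_I=\int_Id^{k-2}$. Since $d\le1/2$, we have
\begin{equation}\label{eq:mass}
\tfrac34\ell_{k-2}\le\sum_{I\in\mathcal I}\mu_I\le\ell_{k-2},\qquad\tfrac3{16}\,\epsilon\,\ell_{k-1}\le\sum_{I\in\mathcal I}|I|\mu_I\le\ell_{k-1}.
\end{equation}
Fix a smooth function $\psi$ with support in $(-1/4,1/4)$, with $0\le\psi\le3$ and $\int\psi=1$. Let $t_I$ be the midpoint of $I$ and $\psi_I(t)=|I|^{-1}\psi((t-t_I)/|I|)$. Define
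$$
\mathcal U=\Bigl\{\Bigl(\sum_{I\in\mathcal I}\mu_I\psi_Ia_I,\ \sum_{I\in\mathcal I}|I|\mu_I\psi_Ib_I\Bigr)\ \Big|\ a_I\in\mathcal S(m),\ b_I\in\som,\ |a_I|,|b_I|\le1\Bigr\},
$$
and let $\mathcal U_0\subset\mathcal U$ be the subset where all $b_I$ vanish.

\begin{lemma}\label{lem:real}
If $r$ is below a fixed constant and $w\in r\mathcal U$, there is an admissible metric $\tilde g$ with $\|\tilde g-g\|_{C^k}\le Cr$ and $P_{\tilde g}=X_w(1)$. If $w\in r\mathcal U_0$, it is conformal to $g$.
\end{lemma}

\begin{proof}
Write $w=(u,v)$. Fix a smooth function $\chi$ on $\R^m$, supported in $\{|x|<1/8\}$ and equal to $1$ near $0$. For $I\in\mathcal I$, use the coordinates \eqref{eq:chart} with $t_0=t_I$ and $\delta=|I|/2$, and set
\begin{equation}\label{eq:h}
h_I=\chi\Bigl(\frac x{|I|}\Bigr)\Bigl[\bigl\langle(u(t)-v(t)^2)x,x\bigr\rangle\,g-\sum_{i,j=1}^mv_{ij}(t)\,x_j\,(dx_i\otimes dt+dt\otimes dx_i)\Bigr].
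\end{equation}
If $\epsilon$ is small, the support of $h_I$ lies in the open $g$-ball with center $\gamma(t_I)$ and radius $|I|/2$. These balls are contained in $U$ by \eqref{eq:whitney}. Since $\gamma$ is minimizing, they are pairwise disjoint, and each meets $\gamma$ only along the axis $\{x=0\}$ of its chart. Let $\tilde g=g+\sum_Ih_I$.

By \eqref{eq:whitney} we have $\mu_I\le C|I|^{k-1}$. So on $I$,
$$
|u^{(j)}|\le Cr|I|^{k-2-j},\qquad|v^{(j)}|\le Cr|I|^{k-1-j}\qquad(j\le k).
$$
As $|x|\le|I|$, the derivatives of order $j\le k$ of the scalar coefficients in \eqref{eq:h} are $O(r|I|^{k-j})$. Hence $\|\tilde g-g\|_{C^k}\le Cr$.

The term $\frac12h_I(\cdot,\cdot)$ added to the Lagrangian vanishes, together with its differential, along $(\gamma,\dot\gamma)$. So $\gamma$ remains a geodesic. The quadratic part of this term is $\frac12\langle(u-v^2)y,y\rangle-\langle vy,\dot y\rangle$, where $y\in\R^m$ is the normal component of the variation. The tangential component is not involved. The normal Jacobi fields of $\tilde g$ are therefore the extremals of
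$$
\tfrac12|\dot y-vy|^2-\tfrac12\langle(K-u)y,y\rangle.
$$
With $z=\dot y-vy$ they satisfy $\dot y=vy+z$ and $\dot z=(u-K)y+vz$. This is the system \eqref{eq:system}. Since $v$ vanishes near $0$ and $1$, we get $P_{\tilde g}=X_w(1)$. If $v=0$, then \eqref{eq:h} is a multiple of $g$.
\end{proof}

\subsection{The lower inclusions}

Put $\bar d=\max d$ and $f=\frac13\bar d^{\,2-k}\sum_I\mu_I\psi_I$. Then $0\le f\le1$. By \eqref{eq:mass} and thickness, $\int f\ge\theta/4$. Each $I\in\mathcal I$ is dyadic of length at most $N^{-2}$, so it lies in one interval of the grid that defines $\mathcal W=\mathcal W(f,N)$. Hence
\begin{equation}\label{eq:sandwich}
\bar d^{\,k-2}\,\mathcal W\subset\mathcal U_0\subset\mathcal U\subset\{\|w\|\le2\bar d^{\,k-2}\}.
\end{equation}

\begin{lemma}\label{lem:lin}
We have $\mathcal E\subset L\mathcal U_0+C\ell_{k-1}\B$ and $\ell_{k-1}\B\subset C\,L\mathcal U$.
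\end{lemma}

\begin{proof}
Let $|Q|=1$, and put $\alpha_I=\int\psi_I\alpha_Q$ and $\omega_I=\int\psi_I\omega_Q$. By \eqref{eq:dual},
$$
(L\mathcal U_0)^\vee(Q)=\sum_I\mu_I|\alpha_I|,\qquad(L\mathcal U)^\vee(Q)=\sum_I\mu_I\bigl(|\alpha_I|+2|I|\,|\omega_I|\bigr).
$$
For $t\in I$ we have $|\alpha_Q(t)-\alpha_I|+|\omega_Q(t)-\omega_I|\le C_0|I|$, where $C_0$ depends only on $m$ and $\Lambda_0$. We require $C_0\epsilon\le c_0/2$. Now
$$
\mathcal E^\vee(Q)\le\sum_I\mu_I|\alpha_I|+C_0\sum_I|I|\mu_I+C\int_Ed^{k-2}\le(L\mathcal U_0)^\vee(Q)+C\ell_{k-1},
$$
which proves the first inclusion.

For the second we use Proposition \ref{prop:control}(i). In the first alternative, \eqref{eq:sandwich} gives $(L\mathcal U)^\vee(Q)\ge c_0\bar d^{\,k-2}\ge c_0\ell_{k-1}$. In the other, $|\alpha_I|+|\omega_I|\ge c_0/2$ for every $I$. Then $(L\mathcal U)^\vee(Q)\ge\frac{c_0}2\sum_I|I|\mu_I\ge c\,\ell_{k-1}$ by \eqref{eq:mass}.
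\end{proof}

Let $s=r\bar d^{\,k-2}$, so that $r\ell_{k-2}\le s\le1$. By Lemma \ref{lem:lin},
$$
\mathcal B_r\subset C\bigl(L(r\mathcal U)+s^2\B\bigr).
$$
By \eqref{eq:sandwich}, Proposition \ref{prop:control}(ii) applies to $r\mathcal U$. So each $Z\in c\,\mathcal B_r$ equals $F(w)$ for some $w\in r\mathcal U$, and Lemma \ref{lem:real} gives $\exp Z\in\mathcal A(Cr)$. We may assume $C\ge1$, and then $\mathcal B_{r/C}\supset C^{-2}\mathcal B_r$. Replacing $r$ by $r/C$ proves the lower inclusion in (i).

Finally let $k=2$. Remove from $U$ the finitely many points $\gamma(ir)$, where $i$ is an integer and $0\le ir\le1$. This changes $\{d>0\}$ by a finite set, so it affects neither $\mathcal E$ nor the thickness. For the new open set $\ell_1\le r$, and Lemma \ref{lem:lin} gives
$$
\mathcal B_r^{\conf}\subset C\bigl(L(r\mathcal U_0)+r^2\B\bigr).
$$
We apply Proposition \ref{prop:control}(ii) to $r\mathcal U_0$ with $s=r$, and conclude as before. The metrics obtained are conformal to $g$. This completes the proof of Theorem \ref{main}.\qed

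\begin{remark}\label{rem:double}
The lower bounds fail for geodesic segments that retrace themselves. Take a closed geodesic on a surface whose Poincar\'e map is a quarter turn, and traverse it twice. The resulting map is $-\Id$. After any admissible perturbation it is still a square in $\Sp(1)$, so its trace is at least $-2$. A related obstruction for reversible orbits is pointed out in \cite{ab}.
\end{remark}

\section{Proof of Corollaries \ref{cor:linear} and \ref{cor:tube}}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Run the proof of Theorem \ref{main}(i) with $k=2$ and $U=M\setminus\{\gamma(0),\gamma(1)\}$. Then $d(t)=\min(t,1-t)$, $\theta=1$ and $\ell_1=1/4$. So $\mathcal B_r\supset(r/4)\B$, and every $P$ near $P_g$ is realized by the metric of Lemma \ref{lem:real} for some $w\in r\mathcal U$ with $r\le C|P-P_g|$. The finite family $\mathcal I$ can be chosen independently of $\gamma$ and $r$, so the lengths $|I|$ are bounded below. For each integer $j$ with $2\le j\le k$, the charts \eqref{eq:chart} and their inverses have bounded derivatives up to order $j+1$, uniformly in $\gamma$. Formula \eqref{eq:h} then shows that $\tilde g$ is of class $C^k$ and that $\|\tilde g-g\|_{C^j}\le C_jr$.
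\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tube}]
Clearly $d\ge\rho$ on $[\rho,1-\rho]$. We claim that $d\le C\rho$ everywhere. This is obvious if $\rho$ is bounded below, or if $\min(t,1-t)\le20\rho$. Otherwise use the chart \eqref{eq:chart} centered at $t$ with $\delta=20\rho$. In this chart $g$ is almost Euclidean, and $\gamma$ is minimizing. So the point $\Phi(t,2\rho,0,\dots,0)$ is within $3\rho$ of $\gamma(t)$ and at distance at least $\rho$ from $\gamma$. This proves the claim.

It follows that $\ell_{k-2}\asymp\rho^{k-2}$ and $\ell_{k-1}\asymp\rho^{k-1}$, and that $U$ is $\theta$-thick for some $\theta$ independent of $\rho$. By \eqref{eq:kappa},
$$
\rho^{k-2}(\kappa_\gamma-C\rho)\le\kappa\le C\rho^{k-2}\kappa_\gamma.
$$
Hence $\kappa+\ell_{k-1}\asymp\rho^{k-2}(\kappa_\gamma+\rho)$. If $k=2$, then $\kappa=\kappa_\gamma$ because $d>0$ on $(0,1)$. Theorem \ref{main} now gives both formulas.
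\end{proof}

\section{Proof of Propositions \ref{prop:kappa} and \ref{prop:many}}\label{sec:prop}

\begin{proof}[Proof of Proposition \ref{prop:kappa}]
We drop the index $Q$ and write $\{X,Y\}=XY+YX$. Differentiating $SQS^{-1}$ gives
\begin{equation}\label{eq:ode}
\dot\alpha=-2\sigma,\qquad\dot\sigma=\beta+\tfrac12\{K,\alpha\},\qquad\dot\omega=\tfrac12[\alpha,K],\qquad\dot\beta=-\{K,\sigma\}-[K,\omega].
\end{equation}
If $\alpha\equiv0$, these equations show in turn that $\sigma=0$, that $\beta=0$, that $\omega$ is a constant $\Omega$, and that $[K(t),\Omega]=0$ for all $t$. In that case $Q=\operatorname{diag}(\Omega,\Omega)$. Conversely, such a $Q$ commutes with every $S(t)$, so it has $\alpha\equiv0$. By \eqref{eq:kappa}, this proves the first assertion.

Assume now that $|K|+|\dot K|\le\Lambda'$. By the above, $|\omega(0)|+\|\alpha\|_{L^1}$ is a norm in $Q$. It depends continuously on $K\in C^0$, and $K$ ranges over a compact subset of $C^0$. Hence
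\begin{equation}\label{eq:norm}
|Q|\asymp|\omega(0)|+\|\alpha\|_{L^1}.
\end{equation}
Let $\mathcal P$ denote integration from $0$. Eliminating $\sigma$ and $\beta$ from \eqref{eq:ode}, we find
$$
\alpha'''+2\{K,\alpha\}'-\{\dot K,\alpha\}-\bigl[K,\mathcal P[\alpha,K]\bigr]=2[K,\omega(0)].
$$
Therefore the symmetric matrix function
$$
G_Q=\tfrac12\Bigl(\alpha+2\mathcal P^2\{K,\alpha\}-\mathcal P^3\{\dot K,\alpha\}-\mathcal P^3\bigl[K,\mathcal P[\alpha,K]\bigr]\Bigr)
$$
satisfies $G_Q'''=[K,\omega(0)]$. The difference $2G_Q-\alpha$ is the image of $\alpha$ under a Volterra operator with bounded kernel. By Gronwall's inequality, $\|G_Q\|_{L^1}\asymp\|\alpha\|_{L^1}$.

The pairs $(\Omega,G)$ with $\Omega\in\som$, $G$ symmetric and $G'''=[K,\Omega]$ form a vector space of dimension $\dim\som+3\dim\mathcal S(m)=\dim\spm$. The linear map $Q\mapsto(\omega(0),G_Q)$ into this space is injective by \eqref{eq:norm}, hence bijective. Let $\kappa'$ be the infimum in the statement. Then
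$$
\kappa_\gamma\asymp\inf_{(\Omega,G)\ne0}\frac{\|G\|_{L^1}}{|\Omega|+\|G\|_{L^1}}=\frac{\kappa'}{1+\kappa'}\asymp\kappa',
$$
since $\kappa'$ is bounded in terms of $\Lambda'$.

If $K$ is constant, the least value of $\|G\|_{L^1}$ for a given $\Omega$ is $c_1|[K,\Omega]|$. Here $c_1>0$ is the $L^1$ distance from $t^3/6$ to the polynomials of degree at most $2$. In an orthonormal eigenbasis of $K$ we have $[K,\Omega]_{ij}=(\lambda_i-\lambda_j)\Omega_{ij}$, and the last assertion follows.
\end{proof}

\begin{remark}\label{rem:contreras}
A skew-symmetric matrix that commutes with a symmetric matrix of simple spectrum is zero. So Contreras' condition implies $\kappa_\gamma>0$. For $m=2$ the converse holds, since a matrix of $\mathcal S(2)$ with a double eigenvalue is scalar. For $m\ge3$, take $K(t)=z(t)z(t)^{\mathsf T}$ with $z(t)=(1,t,\dots,t^{m-1})^{\mathsf T}$. This is the curvature matrix of $(1-\langle K(t)x,x\rangle)\,dt^2+|dx|^2$ along the axis, and it has a multiple eigenvalue at every time. A skew-symmetric $\Omega$ commuting with $K(t)$ preserves the line $\R z(t)$, so $\Omega z(t)=0$. If this holds for all $t$, then $\Omega=0$. Thus $\kappa_\gamma>0$.
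\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:many}]
Let $U_i$ be the set of points of $U$ that are strictly closer to $\gamma_i$ than to every other $\gamma_j$, with the endpoints of $\gamma_i$ removed. These sets are open and pairwise disjoint, and $U_i$ does not meet $\gamma_j$ for $j\ne i$. Moreover $\gamma_i(t)\in U_i$ for almost every $t$. So, for $k=2$, the set $U_i$ is $1$-thick along $\gamma_i$, and the corresponding number $\kappa$ is $\kappa_{\gamma_i}$.

Theorem \ref{main}(ii) with $\theta=1$ gives functions $\varphi_i$ supported in $U_i$ such that $\|\varphi_ig\|_{C^2}\le r$ and $(1+\varphi_i)g$ realizes $P_i$ along $\gamma_i$. Let $\tilde g=(1+\sum_i\varphi_i)g$. The supports are disjoint, so $\|\tilde g-g\|_{C^2}\le r$. Near $\gamma_i$ the metric $\tilde g$ coincides with $(1+\varphi_i)g$, so it has all the required properties.
\end{proof}

\end{document}
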